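\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, natbib}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]

\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tc}{\widetilde{\chi}}

\begin{document}

\title{Elementary derivation of upper hedging prices of multivariate European options in multinomial games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give short and self-contained proofs of the theorems of Matsuda and Takemura on hedging prices of European options on several assets.
In the lattice binomial model, one explicit simplex is optimal in every round if the payoff is supermodular, or if it is submodular and there are two assets.
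We obtain this from one telescoping sum and the fact that averaging operators commute.
For such payoffs that are continuous and of polynomial growth, the Gaussian limit of the price then follows from the classical central limit theorem.
We also consider any finite move set whose convex hull has the origin in its interior, and any $C^2$ payoff that is bounded together with its first two derivatives.
We prove that the prices converge to the unique bounded viscosity solution of the Black-Scholes-Barenblatt equation.
The proof includes the existence and uniqueness of this solution, and it uses no regularity theory, no theorem of sums and no stochastic calculus.
\end{abstract}

\section{Introduction}
In the binomial model with one asset, every contingent claim can be replicated and so has a unique price \citep{Cox}.
With several assets this fails, and the relevant quantity for the seller is the upper hedging price, the least capital from which the claim can be superreplicated.
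This price is defined by a game alone \citep{Shafer}.
It was studied in this way by \cite{Nakajima} for one asset and by \cite{Kolokoltsov} for several assets.
The latter work also uses submodularity of the payoff to single out a risk neutral measure, for instance for two assets.

\cite{MT} obtained two main results on this price.
The first (their Theorems 3.1 and 3.2) solves the backward induction in the lattice binomial model for supermodular payoffs, and for submodular payoffs on two assets.
Their proof identifies the one-round price with a concave closure, quotes the theorem that this closure is the extension of \cite{Lovasz}, and shows by induction that the value functions stay supermodular or submodular.
\cite{KLS1,KLS2,KLS3} treat the wider class of fibrewise supermodular payoffs, which may depend on the path.
The most direct one-round argument we know in this literature is in Theorem 3.9 of \cite{KLS3}, where an affine majorant is verified by considering an extremal counterexample.

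The second result (Theorem 4.1 of \citealp{MT}) is the convergence of the price to the solution of the Black-Scholes-Barenblatt equation.
It is stated there as an extension of a theorem of \cite{Nakajima}, with the smoothness of the solution quoted from the literature.
It is also a case of the central limit theorem under sublinear expectations, and the proofs of that theorem known to us draw on substantial theories.
\cite{Peng08} uses interior regularity for fully nonlinear parabolic equations, and \cite{Peng10} uses compactness together with the theory of the $G$-normal distribution.
\cite{Rokhlin} proves a variant by the method of \cite{BS}, quoting a comparison principle that rests on the theorem of sums \citep{CIL}.
\cite{Krylov} uses Bellman's principle for controlled diffusions and It\^o's formula, and \cite{BK} use a general theory of convex monotone semigroups.

In this paper, we prove both results from the definition of the game, using in each case that averages of translates commute with each other.
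For the first result, this shows that a simplex which is optimal everywhere in the last round is optimal in all rounds.
Hence no property of the value functions has to be tracked, and the last round takes one displayed line.
For the second result, the same fact shows that a mollified supersolution is a classical supersolution.
The comparison principle then reduces to the elementary maximum principle, which removes the one deep ingredient from the approach of \cite{Rokhlin}.
Beyond calculus, we use only separation of convex sets, the theorems of Carath\'eodory and Arzel\`a-Ascoli, and, for the Gaussian formulas, the central limit theorem and Hoeffding's inequality.

The individual devices are not new.
The telescoping inequality is the greedy inequality of \cite{Edmonds} and \cite{Shapley}.
It gives the same majorant as in \cite{KLS3}, and its consequence for expectations goes back to \cite{Lorentz}.
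Commutation is the usual reason why integral stochastic orders are closed under convolution \citep{MS}.
The passage to the limit follows \cite{BS} and \cite{Rokhlin}, and the mollification step is taken from \cite{Krylov}, who applies it to value functions.
Treating a convex equation through its linear constituents is an idea found in \cite{Lions} and \cite{HL}; see also \cite{Ishii}.
Our contribution is to combine these devices into complete proofs that need none of the theories listed above.

Section 2 describes the game and the backward induction.
Section 3 solves the induction for submodular and supermodular payoffs.
Section 4 treats the limit of many rounds, and section 5 concludes.

\section{Upper hedging prices of European options}
This section fixes the notation and proves the known recursion for the price, so that nothing has to be quoted later.

\subsection{Definitions and notation}
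A \textit{move set} is a finite set $\chi \subset \R^d$ such that the origin is an interior point of $\conv \chi$.
Investor starts with capital $\alpha$.
In round $n=1,\cdots,N$, Investor chooses $M_n \in \R^d$ knowing $x_1,\cdots,x_{n-1}$, then Market chooses $x_n \in \chi$, and the capital changes by $M_n^{\top} x_n$.
The \textit{upper hedging price} $\bar{E}_{\chi}(f)$ of $f: \chi^N \to \R$ is the infimum of those $\alpha$ for which some strategy of Investor guarantees
\[
	\alpha + \sum_{n=1}^N M_n^{\top} x_n \geq f(x_1,\cdots,x_N)
\]
on every path.
The \textit{lower hedging price} is $\underline{E}_{\chi}(f) = -\bar{E}_{\chi}(-f)$.
A \textit{European option} has the form $f=F(S_N)$, where $S_n=x_1+\cdots+x_n$ and $F: \R^d \to \R$.

Let $\Gamma$ be the family of sets $\tc \subset \chi$ that consist of $d+1$ affinely independent points and satisfy $0 \in \conv \tc$.
We call them \textit{simplexes}.
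Each $\tc \in \Gamma$ carries exactly one probability distribution with mean zero.
Let $Y_{\tc}$ be a random vector with this distribution and let $\Sigma(\tc)$ be its covariance matrix.
For $\varphi: \R^d \to \R$, put
\[
	P_{\tc} \varphi (s) = E [\varphi(s+Y_{\tc})], \qquad T \varphi (s) = \max_{\tc \in \Gamma} P_{\tc} \varphi (s).
\]

\subsection{Backward induction}
In this notation, the backward induction of \cite{MT} assigns the value $T^{N-n} F(S_n)$ to the partial path $x_1 \cdots x_n$.
It computes the price, as we now recall (see also \citealp{Kolokoltsov}).

\begin{Proposition}\label{prop_price}
For every European option $f=F(S_N)$, we have $\bar{E}_{\chi}(f) = T^N F(0)$.
\end{Proposition}
\begin{proof}
We claim that
\begin{equation}
	\min_{M \in \R^d} \max_{x \in \chi} \left( \varphi(s+x) - M^{\top} x \right) = T \varphi(s). \label{minmax}
\end{equation}
The minimum is attained, because the origin is interior to $\conv \chi$ and so the maximum tends to infinity with $|M|$.
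Averaging over $x=Y_{\tc}$ gives ``$\geq$''.
Take a minimizing $M$ and let $A$ be the set of maximizing $x$.
Then $0 \in \conv A$.
Otherwise some $b$ would satisfy $b^{\top} x>0$ on $A$, and $M+\varepsilon b$ would be better than $M$ for small $\varepsilon>0$.
By Carath\'eodory's theorem, $0$ is a convex combination of affinely independent points of $A$.
Adding points of $\chi$ with weight zero, we get $\tc \in \Gamma$ with $Y_{\tc} \in A$ almost surely.
Averaging over this $Y_{\tc}$ gives equality.

By \eqref{minmax} and induction on $m$, capital $\alpha$ suffices at position $s$ with $m$ rounds left if and only if $\alpha \geq T^m F(s)$.
\end{proof}

\section{Submodular and supermodular payoff functions}
We first reduce the $N$-round problem to the last round, and then solve the last round in the lattice binomial model.

\subsection{Reduction to the last round}
The following lemma holds for every move set and every $F$.

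\begin{Lemma}\label{lem_commute}
Let $\tc_* \in \Gamma$ and $Q=P_{\tc_*}$.
If $TF=QF$ on $\R^d$, then $T^m F=Q^m F$ for all $m$.
In particular, $\tc_*$ attains the maximum in every step of the backward induction.
\end{Lemma}
\begin{proof}
The operators $P_{\tc}$ are averages of translations, so they preserve inequalities and commute.
Hence, for every $\tc \in \Gamma$,
\[
	P_{\tc} Q^m F = Q^m P_{\tc} F \leq Q^{m+1} F,
\]
with equality for $\tc=\tc_*$.
This says that $T Q^m F = Q^{m+1} F$.
\end{proof}

\subsection{The lattice binomial model}
Write $\land$ and $\lor$ for the coordinatewise minimum and maximum.

\begin{Definition}
A function $F: \R^d \to \R$ is supermodular if $F(x)+F(y) \leq F(x \land y)+F(x \lor y)$ for all $x,y$.
It is submodular if $-F$ is supermodular.
\end{Definition}

The \textit{lattice binomial model} has the move set $\chi=\{a_1,b_1\} \times \cdots \times \{a_d,b_d\}$ with $a_k<0<b_k$.
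A distribution on $\chi$ has mean zero if and only if, for each $k$, the coordinate $x^{(k)}$ equals $b_k$ with probability $q_k=-a_k/(b_k-a_k)$.
Number the assets so that $q_1 \geq \cdots \geq q_d$, breaking ties arbitrarily, and put
\[
	c_j = (b_1,\cdots,b_j,a_{j+1},\cdots,a_d), \qquad \tc_L=\{c_0,c_1,\cdots,c_d\}.
\]
These points are affinely independent, and the weights $q_j-q_{j+1}$, where $q_0=1$ and $q_{d+1}=0$, give them mean zero.
Thus $\tc_L \in \Gamma$.
It is the simplex denoted by $\tc_L$ in \cite{MT}.

For $d=2$, put $\tc_+=\tc_L$.
Let $R(s_1,s_2)=(s_1,-s_2)$, and let $\tc_-$ be the image under $R$ of the simplex $\tc_L$ of the move set $R\chi$.
The covariance of the two coordinates under $\tc_+$ is $(b_1-a_1)(b_2-a_2)q_2(1-q_1)>0$, and by reflection it is negative under $\tc_-$.
These are the positively and the negatively correlated triangles of \cite{MT}.
If the origin lies on a diagonal of the rectangle, the two triangles containing that diagonal carry the same distribution, and either may be used.

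\begin{Theorem}\label{th_main}
Consider the lattice binomial model and one of the following cases.
\begin{itemize}
\item[(a)] $F: \R^d \to \R$ is supermodular and $\tc_*=\tc_L$ (which is $\tc_+$ if $d=2$).
\item[(b)] $d=2$, $F: \R^2 \to \R$ is submodular and $\tc_*=\tc_-$.
\end{itemize}
Then $\tc_*$ attains the maximum in every step of the backward induction for $f=F(S_N)$, and
\[
	\bar{E}_{\chi}(f) = E[F(Y_1+\cdots+Y_N)],
\]
where $Y_1,\cdots,Y_N$ are independent copies of $Y_{\tc_*}$.
\end{Theorem}
\begin{proof}
(a) Fix $s$ and put $g(x)=F(s+x)$.
For $x \in \chi$,
\begin{equation}
	g(x)-g(c_0) = \sum_{k=1}^d \bigl( g(x \land c_k)-g(x \land c_{k-1}) \bigr)
	\leq \sum_{k:\, x^{(k)}=b_k} \bigl( g(c_k)-g(c_{k-1}) \bigr). \label{greedy}
\end{equation}
Indeed, the $k$-th term vanishes if $x^{(k)}=a_k$.
If $x^{(k)}=b_k$, we apply supermodularity to $x \land c_k$ and $c_{k-1}$, whose minimum is $x \land c_{k-1}$ and whose maximum is $c_k$.
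The right hand side of \eqref{greedy} has the same expectation under all distributions with mean zero, and equality holds in \eqref{greedy} for $x \in \tc_L$.
Therefore $TF=P_{\tc_L}F$, and Lemma \ref{lem_commute} and Proposition \ref{prop_price} give the result.

(b) In the plane, submodularity and supermodularity are the two opposite inequalities between the sums of $F$ over the two pairs of opposite corners of an axis-parallel rectangle.
The reflection $R$ exchanges these pairs.
Hence $F \circ R$ is supermodular, and we apply (a) to it with the move set $R\chi$.
\end{proof}

This proves Theorems 3.1 and 3.2 of \cite{MT}.

\section{Limiting behavior of the hedging prices}
We now let $N \to \infty$ for the options
\[
	f_N = F(S_N/\sqrt{N}).
\]
The move set is arbitrary in sections 4.1 and 4.2.
Put
\[
	L_{\tc} \varphi = \frac{1}{2} \Tr \left( \Sigma(\tc) \nabla_s^2 \varphi \right), \qquad G \varphi = \max_{\tc \in \Gamma} L_{\tc} \varphi.
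\]
The Black-Scholes-Barenblatt equation, in additive form, is
\begin{equation}
	\partial_t u = G u. \label{BSB}
\end{equation}

\subsection{Comparison of solutions}
Equation \eqref{BSB} can be degenerate even if $0 \notin \chi$.
For example, every $\Sigma(\tc)$ has rank one when $\chi=\{-1,1\}^2$.
We therefore do not assume that solutions are smooth.

\begin{Definition}
A bounded continuous function $u$ on $\R^d \times [0,1]$ is a subsolution of \eqref{BSB} if $\partial_t \varphi \leq G \varphi$ at $z$ whenever $z \in \R^d \times (0,1)$, $\varphi$ is $C^{\infty}$ near $z$, and $u-\varphi$ has a local maximum at $z$.
It is a supersolution if $\partial_t \varphi \geq G \varphi$ at local minima.
It is a viscosity solution if it is both.
The same terms are used for other operators in place of $G$.
\end{Definition}

Since each $\Sigma(\tc)$ is positive semidefinite, a bounded classical solution is a viscosity solution.
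Comparison with a smooth function is the usual maximum principle.

\begin{Lemma}\label{lem_max}
Let $H$ be $G$ or one of the $L_{\tc}$, let $u$ be a subsolution of $\partial_t u=Hu$, and let $0 \leq t_0<t_1 \leq 1$.
Suppose $w$ is bounded and continuous on $\R^d \times [t_0,t_1)$, and is $C^{\infty}$ with $\partial_t w \geq Hw$ for $t>t_0$.
If $u \leq w$ at time $t_0$, then $u \leq w$ on $\R^d \times [t_0,t_1)$.
\end{Lemma}
\begin{proof}
Let $\psi=|s|^2+Ct+1/(t_1-t)$ with $C=\max_{\tc} \Tr \Sigma(\tc)$, so that $\partial_t \psi>H\psi$.
Since $H$ is sublinear, $\varphi=w+\delta \psi$ satisfies $\partial_t \varphi>H \varphi$ for every $\delta>0$.
Thus $u-\varphi$ has no local maximum with $t_0<t<t_1$.
It is negative at time $t_0$, and it tends to $-\infty$ as $|s| \to \infty$ or $t \to t_1$.
Hence $u \leq \varphi$, and we let $\delta \to 0$.
\end{proof}

Two applications of this lemma remove the smoothness assumption.

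\begin{Proposition}\label{prop_comp}
Let $u$ be a subsolution and $v$ a supersolution of \eqref{BSB} with $u(\cdot,0)=v(\cdot,0)=F$, where $F$ is Lipschitz.
Then $u \leq v$.
\end{Proposition}
\begin{proof}
Fix $\tc \in \Gamma$, write $L=L_{\tc}$, and put $W_r \varphi(s)=E[\varphi(s+\sqrt{r}Z)]$ with $Z \sim {\rm N}(0,\Sigma(\tc))$.
Let $C_b^{\infty}$ be the class of bounded functions on $\R^d$ with bounded derivatives of all orders.
For $\varphi \in C_b^{\infty}$, Gaussian integration by parts gives $\partial_r W_r \varphi=L W_r \varphi$ for $r \geq 0$, whether or not $\Sigma(\tc)$ is singular.

Since $L \leq G$, the function $-v$ is a subsolution of the linear equation with operator $L$.
So Lemma \ref{lem_max}, started at time $t$, gives $v(\cdot,t+r) \geq W_r \varphi$ for $t+r<1$ and every $\varphi \in C_b^{\infty}$ with $\varphi \leq v(\cdot,t)$.
The bounded continuous function $v(\cdot,t)$ is the pointwise limit of a uniformly bounded sequence of such $\varphi$.
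Hence
\begin{equation}
	v(\cdot,t+r) \geq W_r v(\cdot,t) \qquad (0 \leq t \leq t+r<1). \label{excessive}
\end{equation}

For $0<\varepsilon<1$, take a $C^{\infty}$ probability density $\rho$ with compact support in $\{ (y,\tau) \mid |y|<\varepsilon,\ 0<\tau<\varepsilon \}$, and define
\[
	w(s,t) = \int v(s+y,t+\tau) \rho(y,\tau) \, {\rm d}y \, {\rm d}\tau \qquad (0 \leq t<1-\varepsilon).
\]
Then $w$ is smooth and $w(\cdot,t) \in C_b^{\infty}$.
This averaging commutes with $W_r$, so \eqref{excessive} gives $w(\cdot,t+r) \geq W_r w(\cdot,t)$, with equality at $r=0$.
Differentiating at $r=0$, we get $\partial_t w \geq Lw$.
Since $\tc$ was arbitrary, $\partial_t w \geq Gw$.

Finally, \eqref{excessive} with $t=0$ and the Lipschitz property of $F$ give $w(\cdot,0) \geq F-C\sqrt{\varepsilon}$, where $C$ does not depend on $\varepsilon$.
Lemma \ref{lem_max} with $H=G$ now yields $u \leq w+C\sqrt{\varepsilon}$ for $t<1-\varepsilon$.
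Letting $\varepsilon \to 0$, we obtain $u \leq v$ for $t<1$, and then for $t=1$ by continuity.
\end{proof}

\subsection{Convergence to the Black-Scholes-Barenblatt equation}
With uniqueness available, it remains to show that limits of the prices solve the equation.

\begin{Theorem}\label{th_BSB}
Let $\chi$ be any move set, and let $F$ be a $C^2$ function that is bounded together with its first and second derivatives.
\begin{itemize}
\item Equation \eqref{BSB} has exactly one bounded viscosity solution $\bar{u}$ with $\bar{u}(\cdot,0)=F$, and $\lim_{N \to \infty} \bar{E}_{\chi}(f_N)=\bar{u}(0,1)$.
\item The equation $\partial_t u=\min_{\tc \in \Gamma} L_{\tc} u$ has exactly one bounded viscosity solution $\underline{u}$ with $\underline{u}(\cdot,0)=F$, and $\lim_{N \to \infty} \underline{E}_{\chi}(f_N)=\underline{u}(0,1)$.
\end{itemize}
\end{Theorem}
\begin{proof}
The second statement is the first one for $-F$, after a change of sign.
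In the first, uniqueness follows from Proposition \ref{prop_comp}.

Put $h=1/N$ and $T_h \varphi(s)=\max_{\tc} E[\varphi(s+\sqrt{h}Y_{\tc})]$.
Define $v_N(s,nh)=T_h^n F(s)$ for $n=0,\cdots,N$, and interpolate linearly in $t$.
By Proposition \ref{prop_price}, $\bar{E}_{\chi}(f_N)=v_N(0,1)$.
The operator $T_h$ commutes with translations and does not increase distances in the supremum norm.
So $v_N(\cdot,t)$ inherits the bound and the Lipschitz constant of $F$, and
\[
	\| T_h^{n+1}F-T_h^n F \|_{\infty} \leq \| T_h F-F \|_{\infty} \leq Ch
\]
by Taylor's formula and $E[Y_{\tc}]=0$.
Thus the $v_N$ are uniformly bounded and uniformly Lipschitz.
By the Arzel\`a-Ascoli theorem, every subsequence has a further subsequence that converges locally uniformly to a bounded continuous $v$ with $v(\cdot,0)=F$.
In view of uniqueness, it suffices to show that each such $v$ is a viscosity solution.

Suppose $v-\varphi$ has a local maximum at $z \in \R^d \times (0,1)$.
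After adding $|\cdot-z|^4$ to $\varphi$, we may assume that $z$ is the only maximum point in a small closed ball $B$ around $z$.
Let $z_N=(s_N,t_N)$ maximize $v_N-\varphi$ over the points of $B$ with $t \in h\mathbb{Z}$.
Along the subsequence, $z_N \to z$.
For large $N$, the points $(s_N+\sqrt{h}x,t_N-h)$ with $x \in \chi$ lie in $B$, so $v_N \leq \varphi+(v_N-\varphi)(z_N)$ at these points.
Substituting this into $v_N(\cdot,t_N)=T_h v_N(\cdot,t_N-h)$ at $s_N$ and using Taylor's formula, we get
\begin{align*}
	\varphi(z_N) &\leq \max_{\tc \in \Gamma} E[\varphi(s_N+\sqrt{h}Y_{\tc},t_N-h)] \\
	&= \varphi(z_N)+h (G\varphi-\partial_t \varphi)(z_N)+O(h^{3/2}).
\end{align*}
Hence $\partial_t \varphi \leq G\varphi$ at $z$.
At a local minimum, we subtract $|\cdot-z|^4$ instead and all the inequalities are reversed.
\end{proof}

This contains Theorem 4.1 of \cite{MT}, where $F$ is $C^2$ with compact support and $0 \notin \chi$.
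Whenever a bounded smooth solution exists, it equals $\bar{u}$ (or $\underline{u}$) by uniqueness.

\subsection{Reduction to the linear Black-Scholes equation}
For submodular and supermodular payoffs, the limit follows directly from Theorem \ref{th_main}, without any differential equation.

\begin{Theorem}\label{th_gauss}
Consider the lattice binomial model, and let $F$ be continuous and of polynomial growth.
Write $\gamma(\tc)=E[F(Z)]$ for $Z \sim {\rm N}(0,\Sigma(\tc))$.
\begin{itemize}
\item If $F$ is supermodular, then $\bar{E}_{\chi}(f_N) \to \gamma(\tc_L)$.
If also $d=2$, then $\underline{E}_{\chi}(f_N) \to \gamma(\tc_-)$.
\item If $F$ is submodular, then $\underline{E}_{\chi}(f_N) \to \gamma(\tc_L)$.
If also $d=2$, then $\bar{E}_{\chi}(f_N) \to \gamma(\tc_-)$.
\end{itemize}
\end{Theorem}
\begin{proof}
Replacing $F$ by $-F$, we need only consider upper prices.
Theorem \ref{th_main}, applied to $F(\cdot/\sqrt{N})$, gives $\bar{E}_{\chi}(f_N)=E[F(Z_N)]$ with $Z_N=(Y_1+\cdots+Y_N)/\sqrt{N}$.
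The $Y_n$ are independent, identically distributed, bounded and centered.
By the central limit theorem, $Z_N$ converges in distribution to ${\rm N}(0,\Sigma(\tc_*))$.
By Hoeffding's inequality, $\Pr(|Z_N|>r) \leq 2d\,e^{-cr^2}$ with $c>0$ depending only on $\chi$.
Hence the $F(Z_N)$ are uniformly integrable, and their expectations converge to $\gamma(\tc_*)$.
\end{proof}

A function with bounded third derivatives has at most cubic growth, so this contains Theorems 4.2 and 4.3 of \cite{MT}.
It also applies without smoothing to non-smooth payoffs such as the options on the maximum and the minimum.

The equation itself becomes linear for the same reason.
In either case of Theorem \ref{th_main}, suppose $F$ is $C^2$ with second derivatives of polynomial growth, and let $u(s,t)=E[F(s+\sqrt{t}Z)]$ with $Z \sim {\rm N}(0,\Sigma(\tc_*))$.
As an average of translates of $F$, the function $u(\cdot,t)$ satisfies the same hypothesis as $F$.
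So $\tc_*$ maximizes $E[u(s+\sqrt{h}Y_{\tc},t)]$ for every $h>0$, and letting $h \to 0$ gives $Gu=L_{\tc_*}u=\partial_t u$.

\section{Conclusion}
We proved the five theorems of \cite{MT} from the definition of the game.
The optimal simplex comes from the inequality \eqref{greedy}, and commutation carries it from the last round to all rounds.
In the limit, commutation of the heat operator with mollification gives the comparison principle, and so identifies the limit of the prices.

Both arguments use that the available moves do not depend on the current position and that the payoff is European.
We have not treated path-dependent payoffs or rates of convergence, for which we refer to \cite{KLS1} and \cite{Krylov}, and we make no claim about the smoothness of $\bar{u}$.
Since Lemma \ref{lem_commute} holds for every move set, extending Theorem \ref{th_main} beyond the lattice binomial model requires only a one-round inequality.

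\end{document}
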